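# Checker-type approximations of regular factor copulas: sharp and dimension-free rates for aggregated variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of an aggregate of $d$ risks with known margins can be estimated from the ranks of $n$ observations, using the empirical checkerboard or checkmin copula of order $m$. Cuberos, Masiello and Maume-Deschamps gave the rate $n^{-1/2}+m^{-1}$ in fixed dimension. We determine the role of the dimension for regular factor copulas: the number of factors is fixed, and the conditional densities are smooth, bounded above and below, and stochastically increasing in the factors in a quantitative sense. Uniformly over absolutely continuous margins and non-decreasing aggregation functions, the expected Kolmogorov error is $O(n^{-1/2}+\min(d/m^2,1/m))$ for the checkerboard copula and $O(n^{-1/2}+\min(d/m,1))$ for the checkmin copula. Both rates are attained by sums. We also prove dimension-free bounds for Pareto-Clayton sums with finite mean, and for Gaussian-lognormal sums with a common factor and volatilities in a fixed range.

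*Key words and phrases.* Risk aggregation, checkerboard copula, checkmin copula, factor copula, rank statistics, high dimension.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a vector of risks with known margins $F_1,\dots,F_d$ and unknown copula $C$, and let $\Psi$ be an aggregation function, typically the sum. The object of interest is the distribution function $F_\Psi$ of $\Psi(\mathbf X)$, whose quantiles are the Values at Risk of the portfolio. Cuberos, Masiello and Maume-Deschamps [5] estimate it from the ranks of $n$ observations. They plug the margins into the empirical checkerboard or checkmin copula on a grid of mesh $1/m$, where $m$ divides $n$. Write $F_m^*$ and $F_m^\dagger$ for these two estimators, and $F_m^o$ for either. Their main result, Proposition 2.4 of [5], states that

$$\|F_m^o-F_\Psi\|_\infty=O_{\mathbb P}(n^{-1/2})+O(m^{-1}),\tag{1.1}$$

provided that the $\delta$-neighbourhoods of the level surfaces of the aggregate in $[0,1]^d$ have $C$-measure $O(\delta)$.

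The method is intended for large $d$ and small $n$, and the simulations of [5] reach $d=100$ with $n=400$. However, (1.1) concerns a fixed dimension. The constant in its hypothesis can itself grow with $d$: it is at least $d$ for the maximum of independent risks.

The closest other result is that of Mainik [9], who obtains the rate $n^{-1/2}$ for the Iman-Conover estimator, also in fixed dimension. His conditions cover bounded copula densities, bivariate Clayton copulas and bivariate Gaussian copulas with non-negative correlation. Weak convergence of the empirical checkerboard copula process for $m\gg\sqrt n$ is proved in [4]. Bücher and Pakzad [1] let $d$ grow, but consider margins of the empirical copula of bounded dimension. For independent coordinates, Latin hypercube sampling has a dimension-free variance bound [12]. The ordinary empirical distribution function of the aggregated observations also has a dimension-free error, but it is not a function of the ranks and does not use the prescribed margins.

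In this paper we consider factor copulas [8] with $s$ factors. We assume that their conditional densities are Lipschitz, bounded above and below, and depend on the factors in a regular and increasing way, all of this being measured by one constant $M$ (Definition 2). For every dimension, all absolutely continuous margins and every non-decreasing $\Psi$, we prove

$$\mathbb E\|F_m^*-F_\Psi\|_\infty\le K\Big(\frac1{\sqrt n}+\min\Big(\frac d{m^2},\frac1m\Big)\Big),\qquad
\mathbb E\|F_m^\dagger-F_\Psi\|_\infty\le K\Big(\frac1{\sqrt n}+\min\Big(\frac dm,1\Big)\Big),$$

where $K$ depends only on $s$ and $M$. Both bounds are sharp in $n$, $m$ and $d$ simultaneously. Thus the checkerboard estimator satisfies (1.1) with a constant that depends neither on the dimension nor on the margins, however large $d$ is compared with $n$. In fixed dimension its term $m^{-1}$ improves to $m^{-2}$. The checkmin estimator has neither property.

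Our hypothesis on $C$ is stronger than that of (1.1). Some hypothesis is needed, since the checkerboard error tends to $1$ as $d\to\infty$ for Pareto-Clayton sums with infinite mean. We therefore treat separately the two families simulated in [5]. With constants independent of $d$, we obtain the rate $n^{-1/2}+m^{-1}$ for Pareto-Clayton sums with finite mean. For Gaussian-lognormal sums with a common factor and volatilities in a fixed range, we obtain $n^{-1/2}+m^{-1+\varepsilon}$ for every $\varepsilon>0$.

The main tool is an inequality of Brascamp-Lieb type for the ranks of independent variables that are not identically distributed. For a uniform permutation, such an inequality is due to Carlen, Lieb and Loss [2]. Our proof adapts Chatterjee's use of exchangeable pairs [3]. In Section 4 we use the idea, from [9], of bounding the effect of the ranks by the mass near a level surface.

Section 2 introduces regular factor copulas and bounds the deterministic error. Section 3 deals with the empirical copulas and contains the main theorem and its sharpness. The two models of [5] are studied in Section 4. Section 5 concludes.

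## 2. Approximation of factor copulas

Throughout, $d\ge2$, $m\ge2$ and $m$ divides $n$. The margins are absolutely continuous, and $\Psi:\mathbb R^d\to\mathbb R$ is measurable and non-decreasing in each coordinate. Put $U_j=F_j(X_j)$ and
$$\psi(u)=\Psi(F_1^{\leftarrow}(u_1),\dots,F_d^{\leftarrow}(u_d)),$$
so that $F_\Psi(t)=\mathbb P(\psi(U)\le t)$. The sample is $\mathbf X^1,\dots,\mathbf X^n$, and $R_j^k$ is the rank of $X_j^k$ among $X_j^1,\dots,X_j^n$. Ceilings of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

### 2.1. Checkerboard and checkmin copulas

We use the probabilistic description given in [5]. Let $\xi_1,\dots,\xi_d$ be uniform on $(0,1)$ and independent of everything else. They are mutually independent in the checkerboard case ($o=*$) and all equal in the checkmin case ($o=\dagger$).

**Definition 1.** The copula $C_m^o$ is the law of $V=(\lceil mU\rceil-\mathbf 1+\xi)/m$. Its empirical version $\widehat C_m^o$ is the average over $k$ of the laws, given the sample, of
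$$V^k=(\lceil mR^k/n\rceil-\mathbf 1+\xi)/m .$$
The distribution functions of $\psi$ under $C_m^o$ and $\widehat C_m^o$ are denoted by $G_m^o$ and $F_m^o$.

Since $m$ divides $n$, $\widehat C_m^o$ is a copula [5, Proposition 2.2]. For $i\in\{1,\dots,m\}^d$ let $\phi_t(i)=\mathbb P\big(\psi((i-\mathbf 1+\xi)/m)\le t\big)$. This is a distribution function in $t$, it is non-increasing in $i$, and

$$G_m^o(t)=\mathbb E\,\phi_t(\lceil mU\rceil),\qquad F_m^o(t)=\frac1n\sum_{k=1}^n\phi_t(\lceil mR^k/n\rceil).\tag{2.1}$$

### 2.2. Regular factor copulas

**Definition 2.** Let $s\ge1$ be an integer and let $M\ge1$. The copula $C$ is *$(s,M)$-regular* if $U_1,\dots,U_d$ are conditionally independent given a factor $\Theta$ uniform on $[0,1]^s$, and if there are loadings $b_j\in[0,1]$ for which the conditional densities $c_j(u|\theta)$ and distribution functions $C_j(u|\theta)$ satisfy:

1. $1/M\le c_j\le M$, and $u\mapsto c_j(u|\theta)$ is $Mb_j$-Lipschitz;
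2. $\theta\mapsto c_j(u|\theta)$ has Hardy-Krause variation at most $Mb_j$ (for $s=1$, this is the total variation);
3. whenever $\delta\ge0$ and $\theta,\theta+\delta\mathbf 1\in[0,1]^s$,
$$C_j(u|\theta)-C_j(u|\theta+\delta\mathbf 1)\ge b_j\,\delta\min(u,1-u)/M .$$

No lower bound is imposed on the loadings, so independence and arbitrarily weak dependence are included. Keeping track of the factor $b_j\min(u,1-u)$ is what will make our bounds independent of $d$.

*Remark.* For $s=1$, $c_j$ is the density of the copula linking $U_j$ to $\Theta$. Frank links with arbitrary parameters $a_j\in[0,a^*]$ are regular, with $b_j=a_j/a^*$ and $M=M(a^*)$. Indeed, the Frank density is positive, smooth in $(a,u,\theta)$ and equal to $1$ at $a=0$, and $\partial_\theta C_j=-a_jC_j(1-C_j)$.

One may also take $c_j=1+b_j(c-1)$, where $c$ is any fixed positive $C^2$ copula density on $[0,1]^2$ with $\partial_u\partial_\theta\log c>0$. Condition 3 then follows from the identity
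$$-\partial_\theta \mathsf C(u|\theta)=\int_0^1\big[\mathsf C(u\wedge v|\theta)-\mathsf C(u|\theta)\mathsf C(v|\theta)\big]\,\partial_v\partial_\theta\log c(v|\theta)\,dv,$$
where $\mathsf C(u|\theta)=\int_0^uc(v|\theta)\,dv$.

In Sections 2 and 3, $K$ denotes a constant depending only on $s$ and $M$, which may change from line to line.

We shall use two elementary facts. First, by quantile coupling, increasing the marginal distribution functions of a vector with independent coordinates increases the expectation of every bounded non-increasing function of that vector. Second, for a measurable $G:[0,1]^s\to[0,1]$, let $G^+$ and $G^-$ be its extensions to $\mathbb R^s$ by $1$ and by $0$. A translation gives, for $\delta\ge0$,

$$\mathbb E\,G^+(\Theta-\delta\mathbf 1)\le \mathbb E\,G(\Theta)+s\delta,\qquad \mathbb E\,G^-(\Theta+\delta\mathbf 1)\ge \mathbb E\,G(\Theta)-s\delta.\tag{2.2}$$

Put
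$$\beta^*=\min(d,m)/m^2,\qquad \beta^\dagger=\min(d,m)/m .$$

**Proposition 2.1.** *If $C$ is $(s,M)$-regular, then $\|G_m^o-F_\Psi\|_\infty\le K\beta^o$.*

*Proof.* Consider the checkerboard case. Given $\Theta=\theta$, the $V_j$ are independent, and the distribution function $C_{j,m}(\cdot|\theta)$ of $V_j$ is the piecewise linear interpolant of $C_j(\cdot|\theta)$. On a cell $[u_0,u_1]$ of the grid,

$$|C_{j,m}(u|\theta)-C_j(u|\theta)|\le\frac{Mb_j}2(u-u_0)(u_1-u)\le\frac{Mb_j}{2m}\min\Big(u,1-u,\frac1{4m}\Big).\tag{2.3}$$

The one-dimensional sections of $\{\psi\le t\}$ are intervals starting at $0$. Replacing the conditional marginal laws one at a time therefore gives $\|G_m^*-F_\Psi\|_\infty\le Md/(8m^2)$.

Next let $\delta=M^2/(2m)$ and $G(\theta)=\mathbb P(\psi(U)\le t\mid\Theta=\theta)$. By (2.3), condition 3 and quantile coupling,
$$G^-(\theta+\delta\mathbf 1)\le\mathbb P(\psi(V)\le t\mid\Theta=\theta)\le G^+(\theta-\delta\mathbf 1).$$
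Hence (2.2) gives $\|G_m^*-F_\Psi\|_\infty\le sM^2/(2m)$.

In the checkmin case, condition on $\Theta$ and $\xi$. The $V_j$ are then independent, and $V_j$ lies in the same cell as $U_j$. The masses that their conditional laws give to an interval starting at $0$ thus differ by at most $M/m$. Replacing one coordinate at a time gives the bound $Md/m$. The bound $1$ is trivial. □

## 3. Empirical checkerboard and checkmin copulas

Given the factors of the $n$ observations, the $d$ columns of the sample are independent. Each column consists of independent variables with different laws. We study one column first.

### 3.1. Ranks of independent variables

**Proposition 3.1.** *Let $U_1,\dots,U_n$ be independent, with densities $c_1,\dots,c_n:[0,1]\to[1/M,M]$ that are $Mb$-Lipschitz for some $b\in[0,1]$. Let $R_1,\dots,R_n$ be their ranks, $\bar c=\frac1n\sum_kc_k$ and $\eta=\|\bar c-1\|_\infty$.*

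*(a) For all $k,r\in\{1,\dots,n\}$, we have $M^{-4}\le n\,\mathbb P(R_k=r)\le M^4$.*

*(b) For $u\in\{0,1/n,\dots,1\}$,*
$$\Big|\mathbb P(R_k\le nu)-\int_0^uc_k\Big|\le K\Big(\frac b{\sqrt n}+\eta\Big)\min(u,1-u).$$

*(c) For $g_k:\{1,\dots,n\}\to[-1,1]$, put $L=\sum_kg_k(R_k)$ and $v=\frac1n\sum_{k,r}g_k(r)^2$. Then $\log\mathbb E\,e^{L-\mathbb EL}\le Kv$.*

*Proof.* **Step 1: exchanges.** For a function $\Phi$ of the sample, let $\Phi^{kl}$ be its value after $U_k$ and $U_l$ are exchanged. An exchange multiplies the joint density by at most $M^4$. So if $\Phi\ge0$ and $\Phi^{kl}\le A\Phi$ for all $k,l$, then $\mathbb E[1_{\{R_k=r\}}\Phi]\le AM^4\,\mathbb E[1_{\{R_l=r\}}\Phi]$. Averaging over $l$ gives

$$\mathbb E[1_{\{R_k=r\}}\Phi]\le \frac{AM^4}n\,\mathbb E\Phi.\tag{3.1}$$

Taking $\Phi=1$, and averaging over either $l$ or $k$, proves (a).

**Step 2: an envelope for the error terms.** Let $W_1<\dots<W_n$ be the order statistics, and define $w_r$ by $\int_0^{w_r}\bar c=r/n$. Put
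$$Z(u)=\frac1n\sum_l\frac{1_{\{U_l\le u\}}}{c_l(U_l)}-u,\qquad
Y=1+\frac{\sqrt n\,|Z(1)|}b+\sqrt n\int_0^1|Z|+\Big(\sum_r(W_r-w_r)^2\Big)^{1/2}.$$
If $b=0$, then $Z(1)=0$ and the second term of $Y$ is omitted.

The process $Z$ is centred, and $|1/c_l-1|\le M^2b$. By Hoeffding's inequality [6], $\sqrt nZ(1)/b$ and each $\sqrt nZ(u)$ have tails bounded by $2e^{-x^2/K}$. The same holds for $\sqrt n(W_r-w_r)$: apply that inequality to the number of observations below $w_r\pm x/\sqrt n$, and use $\bar c\ge1/M$. Jensen's inequality over $u$ and $r$ then gives

$$\mathbb E\,e^{Y^2/K}\le2.\tag{3.2}$$

An exchange leaves $W$ unchanged, changes $Z(1)$ by at most $Kb/n$, and changes $Z(u)$ by at most $K/n$. Since $Y\ge1$, it follows that $Y^{kl}\le KY$. Finally, integration by parts gives

$$e_k:=\frac1n\sum_l\frac{c_k(U_l)}{c_l(U_l)}-1=c_k(1)Z(1)-\int_0^1c_k'Z,\qquad\text{so}\qquad |e_k|\le \frac{MbY}{\sqrt n}.\tag{3.3}$$

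**Step 3: a decomposition of $L$.** Let $a_k=c_k/\bar c$. These functions are $K$-Lipschitz and bounded by $M^2$, and $\frac1n\sum_ka_k=1$. Put
$$\gamma(r)=\frac1n\sum_ka_k(W_r)g_k(r),\qquad h_k(r)=g_k(r)-\gamma(r).$$
The random functions $h_k$ are unaffected by exchanges, and $\sum_kc_k(W_r)h_k(r)=0$ for every $r$. Define
$$T_{kl}=\frac{c_k(U_l)}{c_l(U_l)}\big(h_k(R_k)-h_k(R_l)\big),\qquad T=\frac1n\sum_{k,l}T_{kl}.$$
Since $U_l=W_{R_l}$, the terms containing $h_k(R_l)$ cancel on summing over $k$. Thus $T=\sum_k(1+e_k)h_k(R_k)$, that is,

$$L=T-\sum_ke_kh_k(R_k)+\sum_r\gamma(r).\tag{3.4}$$

For $k\ne l$, the product of $T_{kl}$ and the joint density is
$$c_k(U_k)c_k(U_l)\big(h_k(R_k)-h_k(R_l)\big)\prod_{i\ne k,l}c_i(U_i).$$
This changes sign when $U_k$ and $U_l$ are exchanged. Hence, for bounded $\Phi$,

$$\mathbb E[T\Phi]=\frac1{2n}\sum_{k,l}\mathbb E\big[T_{kl}(\Phi-\Phi^{kl})\big].\tag{3.5}$$

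In particular $\mathbb ET=0$.

**Step 4: proof of (b).** Fix $k$ and $r$. Take $g_k=1_{\{r\}}$ and $g_l=0$ for $l\ne k$. Then $\sum_{r'}\gamma(r')=a_k(W_r)/n$ and $\sum_l|h_l(R_l)|\le1_{\{R_k=r\}}+M^2/n$. Take expectations in (3.4), and use (3.3) and then (3.1) with $\Phi=Y$. This gives
$$|n\,\mathbb P(R_k=r)-\mathbb E\,a_k(W_r)|\le Kb/\sqrt n .$$
Moreover $|a_k-c_k|\le M^2\eta$, $|w_r-r/n|\le\eta$ and $\mathbb E|W_r-w_r|\le K/\sqrt n$. Therefore
$$|n\,\mathbb P(R_k=r)-c_k(x)|\le K(b/\sqrt n+\eta)\qquad\text{for }x\in[(r-1)/n,r/n].$$
Both laws have total mass $1$, so integrating over the shorter of $[0,u]$ and $[u,1]$ proves (b).

**Step 5: proof of (c).** Let $\Gamma=\sum_kg_k(R_k)^2$. By Jensen's inequality, $\sum_r\gamma(r)^2\le M^2v$. Expanding the squares gives

$$\sum_kh_k(R_k)^2+\frac1n\sum_{k,l}\big[T_{kl}^2+(L-L^{kl})^2\big]\le K(\Gamma+v).\tag{3.6}$$

By (3.4), $L$ differs by a deterministic constant from $T+\Xi$, where
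$$\Xi=-\sum_ke_kh_k(R_k)+\frac1n\sum_{k,r}\big(a_k(W_r)-a_k(w_r)\big)g_k(r).$$
The Cauchy-Schwarz inequality, (3.3) and (3.6) give $\Xi^2\le KY^2(\Gamma+v)$.

For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ be the expectation under the density $f=e^{\lambda L}/\mathbb Ee^{\lambda L}$. As $|L-L^{kl}|\le4$, we may apply (3.1) to $e^{\lambda L}$ and to $Y^2e^{\lambda L}$. We obtain

$$\mathbb E_\lambda\Gamma\le Kv,\qquad \mathbb E_\lambda\Xi^2\le Kv\,\mathbb E_\lambda Y^2.\tag{3.7}$$

We also have $|e^{\lambda L}-e^{\lambda L^{kl}}|\le e^4\lambda|L-L^{kl}|e^{\lambda L}$. So (3.5), (3.6) and (3.7) give $|\mathbb E_\lambda T|\le K\lambda v$.

Let $x=\mathbb E_\lambda L-\mathbb EL\ge0$ and $\mathcal H=\mathbb E[f\log f]$. By Jensen's inequality,
$$\mathcal H=\lambda\mathbb E_\lambda L-\log\mathbb Ee^{\lambda L}\le\lambda x .$$
The entropy inequality $\mathbb E_\lambda\Phi\le\mathcal H+\log\mathbb Ee^\Phi$ and (3.2) give $\mathbb E_\lambda Y^2\le K(1+\mathcal H)$. The squared Hellinger distance satisfies $\mathbb E(\sqrt f-1)^2\le\min(2,\mathcal H)$. Writing $f-1=(\sqrt f-1)(\sqrt f+1)$ and using (3.7), we get
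$$(\mathbb E_\lambda\Xi-\mathbb E\Xi)^2\le2\min(2,\mathcal H)\,(\mathbb E_\lambda\Xi^2+\mathbb E\Xi^2)\le Kv\min(2,\mathcal H)(1+\mathcal H)\le Kv\mathcal H .$$
Altogether $x\le K\lambda v+K\sqrt{\lambda vx}$, whence $x\le K\lambda v$. Since $x$ is the derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda(L-\mathbb EL)}$, integration over $[0,1]$ proves (c). □

### 3.2. Independent columns

In this subsection we have $d$ independent columns, each as in Proposition 3.1 with the same $M$. The vector of ranks of row $k$ is $R^k\in\{1,\dots,n\}^d$. The next inequality has no multiplicative constant, so the usual tensorization argument carries it to any number of columns without loss.

**Proposition 3.2.** *There is $\tau\ge2$, depending only on $M$, such that for all $d\geq 1$ and all $g_k:\{1,\dots,n\}^d\to[-1/\tau,1/\tau]$,*
$$\mathbb E\prod_{k=1}^ne^{g_k(R^k)}\le\prod_{k=1}^n\big(\mathbb E\,e^{\tau g_k(R^k)}\big)^{1/\tau}.$$

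*Proof.* Let $d=1$. Apply Proposition 3.1(c) to the centred functions and use the lower bound in (a). For some $K_0=K_0(M)$,
$$\log\mathbb E\prod_ke^{g_k(R^k)}\le\sum_k\big(\mathbb Eg_k(R^k)+K_0\operatorname{Var}g_k(R^k)\big).$$
If $|\zeta|\le1$, the second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda\zeta}$ is at least $e^{-2}\operatorname{Var}\zeta$ on $[0,1]$, because the tilted density is at least $e^{-2}$. Hence
$$\frac1\tau\log\mathbb Ee^{\tau g_k(R^k)}\ge\mathbb Eg_k(R^k)+\frac\tau{2e^2}\operatorname{Var}g_k(R^k),$$
and $\tau=\max(2,2e^2K_0)$ is suitable.

For general $d$, condition on the first $d-1$ columns and apply the case $d=1$ to the last one. This replaces $g_k$ by $\tau^{-1}\log\mathbb E\,e^{\tau g_k(\,\cdot\,,R_d^k)}$, a function of $d-1$ ranks with values in $[-1/\tau,1/\tau]$. The result follows by induction. □

**Proposition 3.3.** *Let $f_t:\{1,\dots,n\}^d\to[0,1]$, $t\in\mathbb R$, be such that $t\mapsto f_t(r)$ is a distribution function for each $r$. Then*
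$$\mathbb E\sup_t\Big|\frac1n\sum_k\big(f_t(R^k)-\mathbb Ef_t(R^k)\big)\Big|\le\frac K{\sqrt n}.$$

*Proof.* For $f$ with values in $[0,1]$, write $P_nf=\frac1n\sum_kf(R^k)$ and $Pf=\mathbb EP_nf$. For $|\lambda|\le1$ we have $e^{\lambda f}\le1+(\lambda+\lambda^2)f$. Proposition 3.2 with $g_k=\lambda f/\tau$ therefore gives

$$\log\mathbb E\exp\Big(\frac{\lambda n}\tau(P_n-P)f\Big)\le\frac n\tau\lambda^2Pf.\tag{3.8}$$

Add to the family $(f_t)$ the constants $0$ and $1$ and the segments joining $f_{t-}$ to $f_t$. The enlarged family is totally ordered, and $P$ maps it onto $[0,1]$. This map is one-to-one, because $P$ charges every point by Proposition 3.1(a). Let $f^x$ be the member with $Pf^x=x$.

Let $J=\lfloor\log_2n\rfloor$. For $0\le i\le J$, use (3.8) with $\lambda=\pm\sqrt{2^i/n}$ and bound a maximum of exponentials by their sum. This gives
$$\mathbb E\max_{0\le l<2^i}\big|(P_n-P)(f^{(l+1)2^{-i}}-f^{l2^{-i}})\big|\le\frac{\tau\log2^{i+1}}{|\lambda|n}+|\lambda|2^{-i}\le\frac{K(i+1)2^{-i/2}}{\sqrt n}.$$
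Each $f^{l2^{-J}}$ is a sum of at most one such increment from each level $i$, and the bounds are summable in $i$. By monotonicity, passing from this grid to all $x\in[0,1]$ costs at most $2^{-J}\le2/n$. □

### 3.3. Rate of convergence

We can now prove the main result.

**Theorem 3.4.** *Let $C$ be $(s,M)$-regular and let $m\geq 2$ divide $n$. For all absolutely continuous margins and every measurable non-decreasing $\Psi$,*

$$\mathbb E\|F_m^o-G_m^o\|_\infty\le\frac K{\sqrt n}.\tag{3.9}$$

*Consequently,*
$$\mathbb E\|F_m^*-F_\Psi\|_\infty\le K\Big(\frac1{\sqrt n}+\frac{\min(d,m)}{m^2}\Big),\qquad
\mathbb E\|F_m^\dagger-F_\Psi\|_\infty\le K\Big(\frac1{\sqrt n}+\frac{\min(d,m)}{m}\Big).$$
*The constant $K$ depends only on $s$ and $M$.*

*Proof.* By Proposition 2.1, it is enough to prove (3.9). Realize the sample together with its factors $\Theta^1,\dots,\Theta^n$, and let $\mathcal T$ be the $\sigma$-field that the factors generate. Given $\mathcal T$, the columns are independent, and column $j$ satisfies the hypotheses of Proposition 3.1 with $c_k=c_j(\cdot|\Theta^k)$ and $b=b_j$. Put $\bar F(t)=\mathbb E[F_m^o(t)\mid\mathcal T]$. By (2.1) and Proposition 3.3,

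$$\mathbb E\|F_m^o-\bar F\|_\infty\le K/\sqrt n.\tag{3.10}$$

It remains to compare $\bar F$ with $G_m^o$. We show that the effect of ranking in all $d$ columns is dominated by a single small translation of the factors.

Let $D_n$ be the uniform distance between the empirical distribution function of the $\Theta^k$ and the distribution function of $\Theta$. Kiefer's inequality [7] gives $\mathbb P(\sqrt nD_n>x)\le Ke^{-x^2}$. The Koksma-Hlawka inequality [11, Theorem 2.11] bounds $|\frac1n\sum_kg(\Theta^k)-\int g|$ by $D_n$ times the Hardy-Krause variation of $g$. Since $U_j$ is uniform, $\int c_j(u|\theta)\,d\theta=1$. Condition 2 thus gives, for all $j$ and $u$,
$$\Big|\frac1n\sum_kc_j(u|\Theta^k)-1\Big|\le Mb_jD_n .$$
Put $N=\lceil K_1(1+\sqrt nD_n)\rceil$ and $\delta=N/\sqrt n$. If $K_1=K_1(M)$ is large enough, Proposition 3.1(b) shows that for all $j,k$ and all $u\in\{0,1/m,\dots,1\}$,
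$$\big|\mathbb P(R_j^k\le nu\mid\mathcal T)-C_j(u|\Theta^k)\big|\le b_j\,\delta\min(u,1-u)/M .$$
Let $G_t(\theta)=\mathbb E[\phi_t(\lceil mU\rceil)\mid\Theta=\theta]$, so that $\mathbb EG_t(\Theta)=G_m^o(t)$. Given $\mathcal T$, the coordinates of $\lceil mR^k/n\rceil$ are independent. Condition 3 and quantile coupling therefore yield

$$\frac1n\sum_kG_t^-(\Theta^k+\delta\mathbf 1)\le\bar F(t)\le\frac1n\sum_kG_t^+(\Theta^k-\delta\mathbf 1).\tag{3.11}$$

For a deterministic $y\ge0$, put
$$\Delta^\pm(y)=\sup_t\Big|\frac1n\sum_kG_t^\pm(\Theta^k\mp y\mathbf 1)-\mathbb EG_t^\pm(\Theta\mp y\mathbf 1)\Big| .$$
The summands are the conditional distribution functions, given $\mathcal T$, of $n$ i.i.d. variables with values in $[-\infty,\infty]$. By the Dvoretzky-Kiefer-Wolfowitz inequality [10], the Kolmogorov error of the empirical distribution function of these variables exceeds $x$ with probability at most $2e^{-2nx^2}$. Conditional Jensen's inequality gives $\mathbb E\Delta^\pm(y)^2\le1/n$. For the random value $\delta$, the Cauchy-Schwarz inequality and Kiefer's inequality give
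$$\mathbb E\Delta^\pm(\delta)=\sum_{i\ge1}\mathbb E\big[\Delta^\pm(i/\sqrt n)1_{\{N=i\}}\big]\le\frac1{\sqrt n}\sum_{i\ge1}\mathbb P(N=i)^{1/2}\le\frac K{\sqrt n}.$$
By (3.11) and (2.2), $\|\bar F-G_m^o\|_\infty\le s\delta+\Delta^+(\delta)+\Delta^-(\delta)$. This has expectation at most $K/\sqrt n$. Together with (3.10), it proves (3.9). □

*Remark.* Let $\widehat Q_p$ be the $p$-quantile of $F_m^o$. If $F_\Psi$ is continuous, then $|F_\Psi(\widehat Q_p)-p|\le\|F_m^o-F_\Psi\|_\infty$ for all $p\in(0,1)$. The theorem thus controls the actual level of every estimated Value at Risk.

The next proposition shows that no term in Theorem 3.4 can be improved, even for sums and one factor.

**Proposition 3.5.** *Let $\mathcal R^o$ be the supremum of $\mathbb E\|F_m^o-F_\Psi\|_\infty$ over $(1,2)$-regular copulas and absolutely continuous margins, $\Psi$ being the sum. There is a universal $\kappa>0$ such that, for all $d\ge2$ and all $m\ge2$ dividing $n$,*
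$$\mathcal R^o\ge\kappa\,(n^{-1/2}+\beta^o).$$

*Proof.* Here $\kappa$ may change from line to line.

*The sampling term.* Take the independence copula and $t=\lfloor m/2\rfloor/m\in[1/3,1/2]$. Let $F_j^\leftarrow(u)=u^N$ for $j\le2$ and $F_j^\leftarrow(u)=(u/4)^N$ for $j\ge3$. Under any copula, the mass of $\{\psi\le t^N\}$ tends to that of $\{u_1\le t,u_2\le t\}$ as $N\to\infty$. By dominated convergence, $\mathcal R^o\ge\mathbb E|H-nt^2|/n$, where $H=\#\{k:R_1^k\le nt,\ R_2^k\le nt\}$.

The variable $H$ is hypergeometric, with mean $nt^2$ and variance $n^2t^2(1-t)^2/(n-1)\ge4n/81$. Its fourth central moment is $O(n^2)$, by Hoeffding's inequality for sampling without replacement [6]. Hölder's inequality $\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}/(\mathbb E\zeta^4)^{1/2}$ gives $\mathcal R^o\ge\kappa n^{-1/2}$.

By (3.9), every model in the class now satisfies $\|G_m^o-F_\Psi\|_\infty\le(1+K/\kappa)\mathcal R^o$. It remains to find models with $\|G_m^o-F_\Psi\|_\infty\ge\kappa\beta^o$.

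*The checkerboard term.* Take $C_j(u|\theta)=u+(\frac12-\theta)u(1-u)$, which is $(1,2)$-regular with $b_j=1$. Let $F_j^\leftarrow(u)=u^N$ for all $j$. As $N\to\infty$, $F_\Psi(t^N)-G_m^*(t^N)$ tends to $C(t\mathbf 1)-C_m^*(t\mathbf 1)$.

Let $[u_0,u_1]$ be the cell containing $t$. Put $y=t(1-t)$, $\epsilon=(t-u_0)(u_1-t)\le y$ and $\zeta=\frac12-\Theta$. The odd moments of $\zeta$ vanish, so
$$C(t\mathbf 1)-C_m^*(t\mathbf 1)=\mathbb E(t+\zeta y)^d-\mathbb E\big(t+\zeta(y-\epsilon)\big)^d\ge\binom d2t^{d-2}\,\frac{y\epsilon}{12}.$$
If $d\ge m$, take $1-t=1/(2d)$, so that $\epsilon\ge1/(4dm)$. If $d<m$, take $1-t=(\lfloor m/d\rfloor-\frac12)/m$, so that $\epsilon=1/(4m^2)$. In both cases $1/(4d)\le1-t\le1/d$. The difference is then at least $(d-1)\epsilon/(96e)\ge\kappa\beta^*$.

*The checkmin term.* Take the independence copula. Put $d'=\min(d,m)$ and $a=\lfloor m/d'\rfloor$, and label the top $a$ cells of $[0,1]$ by $1,\dots,a$ in increasing order. Let $q$ be $0$ below these cells, $i$ on the lower half of cell $i$, and $i+1/(2d)$ on its upper half. Take
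$$F_j^\leftarrow(u)=q(u)1_{\{j\le d'\}}+\frac u{5d^2},\qquad t=a+1+\frac1{4d}.$$
These margins are finite mixtures of uniform laws.

Call $j\le d'$ active if its coordinate lies in a labelled cell. Let $\nu$ be the number of active coordinates and $I$ the sum of their labels. The pair $(\nu,I)$ has the same law under $C$ and $C_m^\dagger$. The aggregate is at most $t$ exactly when $I\le a$, or when $I=a+1$ and all active coordinates lie in the lower halves of their cells. Since $I=a+1$ forces $\nu\ge2$,
$$G_m^\dagger(t)-F_\Psi(t)=\mathbb E\big[1_{\{I=a+1\}}(\tfrac12-2^{-\nu})\big]\ge\frac{\mathbb P(\nu=2)}{4a}.$$
The variable $\nu$ is binomial with parameters $d'$ and $a/m\in[1/(2d'),1/d']$. Hence $\mathbb P(\nu=2)\ge1/(16e)$, and the difference is at least $\beta^\dagger/(64e)$. □

## 4. The Pareto-Clayton and Gaussian-lognormal models

The copulas of the two models simulated in [5] do not in general have bounded densities, so Theorem 3.4 does not apply. We obtain dimension-free bounds by using their margins. In this section $\Psi$ is the sum $S$. We write $S^k$ for the observed sums, $\widehat X_j^k=F_j^\leftarrow(V_j^k)$ and $\widehat S^k=\sum_j\widehat X_j^k$.

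**Proposition 4.1.** *Let $w\ge0$ be a measurable function such that $\mathbb P(|S-t|\le yw(\mathbf X))\le Ly$ for all $t\in\mathbb R$ and $y>0$. Let $A\ge0$ be a function of the sample and of $\xi$ such that $|\widehat S^k-S^k|\le Aw(\mathbf X^k)$ for all $k$. Then, with a universal constant $K$,*
$$\mathbb E\|F_m^o-F_\Psi\|_\infty\le Kn^{-1/2}+L\,\mathbb EA .$$

*Proof.* We have $|1_{\{\widehat S^k\le t\}}-1_{\{S^k\le t\}}|\le1_{\{|S^k-t|\le Aw(\mathbf X^k)\}}$. In terms of the pair $(S,w(\mathbf X))$, the events $\{S\le t\}$ and $\{|S-t|\le yw(\mathbf X)\}$ are intersections of at most two half-planes. They form a Vapnik-Chervonenkis class of bounded index, so the expected uniform deviation of the empirical measure over them is at most $Kn^{-1/2}$ [13, Theorems 2.6.4 and 2.14.1]. Take $y=A$ and integrate over $\xi$. □

We need some bounds on uniform order statistics. Let $W_1<\dots<W_n$ be the order statistics of $U_j^1,\dots,U_j^n$. Put $p_r=r/(n+1)$, $\ell(u)=u(1-u)$ and
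$$N_j=\max_r\max\Big(\frac{W_r}{p_r},\frac{1-W_r}{1-p_r}\Big),\qquad H_j=\sqrt n\max_r\frac{|W_r-p_r|}{\ell(p_r)^{1/4}}.$$

For every finite $q\ge2$, the norms $\|N_j\|_q$ and $\|H_j\|_q$ are bounded uniformly in $n$. Indeed, $(n+1)W_r$ can be realized as a conditional expectation of a sum of $r$ independent standard exponential variables, so $\|W_r/p_r-1\|_q\le K_qr^{-1/2}$. Also, $W_r/p_r$ is a reverse martingale in $r$. Doob's inequality gives
$$\Big\|\max_{r\ge2^i}|W_r/p_r-1|\Big\|_q\le K_q2^{-i/2}.$$
The case $i=0$ and the symmetry $u\mapsto1-u$ bound $N_j$. The indices $2^i\le r<2^{i+1}$ with $p_r\le1/2$ contribute at most $K_q(2^i/n)^{1/4}$ to $\|H_j\|_q$. Summing over $2^i\le n$ and using the same symmetry bounds $H_j$.

If $R_j^k=r$, then $p_r$ lies in the same cell as $V_j^k$. Hence $V_j^k\ge\xi_jp_r$ and $1-V_j^k\ge(1-\xi_j)(1-p_r)$. With $B_j=N_j/\ell(\xi_j)\ge1$, we obtain

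$$|V_j^k-p_r|\le\frac1m,\qquad V_j^k\ge\frac{U_j^k}{B_j},\qquad1-V_j^k\ge\frac{1-U_j^k}{B_j}.\tag{4.1}$$

### 4.1. The Pareto-Clayton model

Here $X_j=E_j/\Lambda$, where the $E_j$ are standard exponential, $\Lambda$ is Gamma distributed with shape $\alpha$, and all these variables are independent. The scale of $\Lambda$ does not affect the error and we set it to $1$. Then $1+X_j=(1-U_j)^{-1/\alpha}$.

**Proposition 4.2.** *If $\alpha>1$, there is $K$ depending only on $\alpha$ such that, in every dimension $d\ge2$,*
$$\mathbb E\|F_m^o-F_\Psi\|_\infty\le K(n^{-1/2}+m^{-1}).$$
*If $\alpha\le1$, then $\mathbb E\|F_m^*-F_\Psi\|_\infty\to1$ as $d\to\infty$, for every fixed $n$ and $m$.*

*Proof.* Let $\alpha>1$. For $z\ge1/B_j$ we have $|z^{-1/\alpha}-1|\le B_j^{1/\alpha}|z-1|$. Taking $z=(1-V_j^k)/(1-U_j^k)$ and using (4.1) gives
$$|\widehat X_j^k-X_j^k|\le A_j(1+X_j^k)^{1+\alpha},\qquad A_j=(H_jn^{-1/2}+m^{-1})B_j^{1/\alpha}.$$
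Fix $q\in(1,\alpha)$, with conjugate exponent $q'$. Since $\mathbb E\ell(\xi_j)^{-q/\alpha}<\infty$ and $\xi$ is independent of the sample, $\|A_j\|_q\le K(n^{-1/2}+m^{-1})$. By Hölder's inequality, $|\widehat S^k-S^k|\le Aw(\mathbf X^k)$ with
$$A=\Big(\frac1d\sum_jA_j^q\Big)^{1/q},\qquad w(\mathbf X)=d\Big(\frac1d\sum_j(1+X_j)^{(1+\alpha)q'}\Big)^{1/q'},$$
and $\mathbb EA\le K(n^{-1/2}+m^{-1})$.

To check the other hypothesis of Proposition 4.1, put $\bar E=\frac1d\sum_jE_j$, $\bar X=S/d=\bar E/\Lambda$ and $\pi_j=E_j/\bar E$. The vector $\pi$ is independent of $(\bar E,\Lambda)$, and $\pi_j=\mathbb E[E_j\mid\pi]$ has moments bounded uniformly in $d$. As $1+X_j\le(1+\pi_j)(1+\bar X)$, we have $w(\mathbf X)\le dJ(1+\bar X)^{1+\alpha}$, where $J$ is independent of $\bar X$ and $\mathbb EJ\le K$. It is therefore enough to prove that

$$\mathbb P\big(|\bar X-t|\le y(1+\bar X)^{1+\alpha}\big)\le Ky\qquad(t\in\mathbb R,\ y>0).\tag{4.2}$$

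Since $\mathbb E\bar E^{-1}\le2$ and $\mathbb E\bar E^\alpha\le K$, the density of $\bar X$ satisfies
$$\frac1{\Gamma(\alpha)}\mathbb E\big[\bar E^{-1}(\bar E/x)^{1+\alpha}e^{-\bar E/x}\big]\le K(1+x)^{-1-\alpha}.$$
The event $\{y(1+\bar X)^\alpha>1/2\}$ thus has probability at most $Ky$. Outside it, the event in (4.2) forces $(1+t)/(1+\bar X)\in[1/2,3/2]$. Then $\bar X$ lies in an interval of length at most $Ky(1+t)^{1+\alpha}$, on which its density is at most $K(1+t)^{-1-\alpha}$. This proves (4.2) and the first assertion.

Now let $\alpha\le1$, in the checkerboard case. Given $\Lambda^1,\dots,\Lambda^n$, the variables $\widehat X_1^k,\widehat X_2^k,\dots$ are i.i.d. and non-negative. Their conditional mean is infinite, because row $k$ has rank $n$ with positive probability and $F_j^\leftarrow$ is not integrable on the top cell. So $\widehat S^k/d\to\infty$ almost surely, and $\mathbb EF_m^*(td)\to0$ for every $t$. On the other hand $F_\Psi(td)\to\mathbb P(1/\Lambda\le t)$, which is arbitrarily close to $1$ for large $t$. □

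### 4.2. The Gaussian-lognormal model

Here $X_j=a_je^{\sigma_jZ_j}$, where $a_j>0$, $\sigma_j\in[1/M,M]$, and $(Z_0,Z_1,\dots,Z_d)$ is a Gaussian vector with standard margins. We assume that $Z_0$ is a common factor, in the sense that $\rho_j=\operatorname{Corr}(Z_0,Z_j)\ge1/M$ for all $j$. If all pairwise correlations of $Z_1,\dots,Z_d$ are at least $1/M$, their standardized sum is such a factor.

**Proposition 4.3.** *In this model, for every $\varepsilon\in(0,1/12]$ there is $K$ depending only on $M$ and $\varepsilon$ such that, in every dimension $d\ge2$,*
$$\mathbb E\|F_m^o-F_\Psi\|_\infty\le K(n^{-1/2}+m^{-1+3\varepsilon}).$$

*Proof.* We may assume that $\sum_ja_j=1$. The usual Gaussian tail bounds show that $f=F_j^\leftarrow/a_j$ satisfies $f\le K\ell^{-\varepsilon/4}$ and $f'\le K\ell^{-1-\varepsilon}$.

Write $u=U_j^k$, $v=V_j^k$ and $r=R_j^k$. By (4.1), and since either $v\ge u$ or $1-v\ge1-u$, we have $\ell(v)\ge\ell(u)/B_j$. Use the bound on $f'$ when $|v-u|\le\ell(u)/2$, and the bound on $f$ otherwise. This gives
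$$|f(v)-f(u)|\le KB_j^{\varepsilon/4}\ell(u)^{-\varepsilon}\min\big(1,|v-u|/\ell(u)\big).$$
The number $x=|u-p_r|$ satisfies $x\le H_jn^{-1/2}(\ell(u)+x)^{1/4}$. Therefore
$$\min\Big(1,\frac{|v-u|}{\ell(u)}\Big)\le\frac{2x}{\ell(u)+x}+\min\Big(1,\frac1{m\ell(u)}\Big)\le\big(2H_jn^{-1/2}+m^{-1+3\varepsilon}\big)\ell(u)^{-1+3\varepsilon}.$$
Put $\gamma=1-\varepsilon$. Since $\ell(u)^{-1+2\varepsilon}\le Ke^{\gamma(Z_j^k)^2/2}$, we obtain
$$|\widehat X_j^k-X_j^k|\le a_jA_je^{\gamma(Z_j^k)^2/2},\qquad A_j=KB_j^{\varepsilon/4}\big(H_jn^{-1/2}+m^{-1+3\varepsilon}\big).$$

Let $q=2/\varepsilon$, with conjugate exponent $q'$. Then $\gamma q'<1$ and $q\varepsilon/4=1/2$. By Hölder's inequality, $|\widehat S^k-S^k|\le Aw(\mathbf X^k)$ with
$$A=\Big(\sum_ja_jA_j^q\Big)^{1/q},\qquad w(\mathbf X)=\Big(\sum_ja_je^{\gamma q'Z_j^2/2}\Big)^{1/q'},$$
and $\mathbb EA\le K(n^{-1/2}+m^{-1+3\varepsilon})$.

Write $Z_j=\rho_jZ_0+\sqrt{1-\rho_j^2}\,Z_j'$, where the vector $Z'$ has standard normal margins and is independent of $Z_0$. Put
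$$J=\Big(\sum_ja_je^{\gamma q'(Z_j')^2/2}\Big)^{1/q'},\qquad J'=\sum_ja_je^{M|Z_j'|}.$$
Then $\mathbb E[JJ']\le\|J\|_{q'}\|J'\|_q\le K$. From $Z_j^2\le Z_0^2+(Z_j')^2$ and Jensen's inequality,
$$w(\mathbf X)\le Je^{\gamma Z_0^2/2},\qquad\frac{\partial S}{\partial Z_0}\ge\frac{e^{-M|Z_0|}}{M^2J'}.$$
Given $Z'$, the values of $Z_0\in[i,i+1]$ for which $|S-t|\le yw(\mathbf X)$ therefore form a set of length at most $KyJJ'e^{\gamma(|i|+1)^2/2+M|i|}$. Multiply by the maximum of the normal density on $[i,i+1]$ and sum over $i\in\mathbb Z$. The series converges because $\gamma<1$. Hence $\mathbb P(|S-t|\le yw(\mathbf X))\le Ky$, and Proposition 4.1 applies. □

## 5. Conclusion

For regular factor copulas, we have found the exact order of the worst-case error of both estimators as a function of $n$, $m$ and $d$. The sampling error is $O(n^{-1/2})$ on every grid and in every dimension, so the two estimators differ in order only through their deterministic errors.

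Within this class, and at the level of worst-case rates, this answers the question of the choice of $m$ raised in [5]. The checkerboard estimator reaches the rate $n^{-1/2}$ exactly when $m$ is at least of order $\min(d^{1/2}n^{1/4},n^{1/2})$. The checkmin estimator needs $m$ at least of order $d\sqrt n$, which is impossible when $d\gg\sqrt n$.

The following questions are not settled here.

- The dependence of the constant in Theorem 3.4 on the number of factors, when that number grows with $d$.
- The exact worst-case rate over all margins for Clayton and Gaussian copulas, and whether the loss $m^{3\varepsilon}$ in Proposition 4.3 can be removed.
- The best choice of $m$ among the values that give the rate $n^{-1/2}$, which requires a second-order analysis.
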